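# A Square-Root Law for the Stopping Time of Structured Matching Pursuit in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how long the tracking loop of structured matching pursuit (SMP) can run. The loop exchanges one of $K$ selected taps, out of $N$, until the residue stops decreasing. Let $\mathcal H=\ln\binom NK$ and let $\rho$ be the amplitude signal-to-noise ratio (SNR). For $N/K$ above a constant and $\rho$ above a fixed power of $N$, the worst-case number of iterations in Gaussian noise is $\exp\Theta(\min\{\mathcal H,\sqrt{\mathcal H}+\ln\rho\})$. At polynomial SNR, noise therefore takes the square root of the exponent but does not make the loop polynomial. The upper bound holds for every initialization and every rule for choosing the exchange. The lower bound holds for the unmodified SMP algorithm, with an arbitrarily small restricted isometry constant and perfectly detected common taps. Its proof makes the algorithm measure and cancel its own noise. For exactly sparse channels, $N=O(K)$ and isometry constant $0.8$, the same law holds.

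## I. Introduction

A receiver tracking a time-varying channel must finish each estimate before the channel changes. The stopping time of a reconstruction algorithm therefore matters along with its distortion.

Zhu et al. [1] proposed SMP for sparse channels whose delay sets overlap across time slots. It first estimates the common taps jointly. In each slot it then repeatedly adds one tap and deletes one, until the residue fails to decrease. They analyze the distortion at termination and the cost of an iteration, but not the number of iterations.

Iteration bounds are known for related pursuits. They concern noiseless recovery or the time to reach a prescribed accuracy under the restricted isometry property (RIP) [2], [3], or termination when the matrix is Gaussian and the noise is small relative to the weakest tap [4]. They do not say when the stopping test fires if weak taps compete for the last places. In that situation, the only general bound we know is the number $\binom NK$ of supports.

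In combinatorial optimization, greedy local search can take exponential time [5], [6], and smoothed analysis [7] often removes such examples. When all edge weights are perturbed, flips for Max-Cut [8] and swaps for graph bisection [9] end in quasi-polynomial time. Receiver noise is a weaker perturbation, because it leaves the interactions between taps unchanged. The closest work is by Michel and Scott [10], who show that 3-FLIP on perturbed $n$-vertex graphs can have executions of length $2^{\Omega(\sqrt n)}$. Their moves are chosen with knowledge of the perturbation, the greedy rule avoids them, and they give no matching upper bound.

In this paper, we ask whether receiver noise makes SMP stop quickly, and we find the exact order of the exponent. The upper bound adapts the union bound over windows of moves from [8] to quadratic gains. The lower bound shares with [10] the idea of tuning many digits of each variable of a small counter. Here, however, a deterministic greedy algorithm has to find those digits itself. We make it act as a successive-approximation analog-to-digital converter.

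Section II fixes the model, Section III gives the construction, and Section IV proves both bounds. Section V discusses their scope, and Section VI concludes.

*Notation*: $\boldsymbol\Phi_S$ consists of the columns $\boldsymbol\phi_i$, $i\in S$. For a square matrix $\mathbf G$, $\mathbf G_{AB}$ is the submatrix with rows $A$ and columns $B$, and $\mathbf G_A=\mathbf G_{AA}$. The all-one vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm.

## II. System Model

We use the real-valued model
$$\mathbf y^{(t)}=\boldsymbol\Phi\mathbf h^{(t)}+\mathbf n^{(t)},\qquad \mathbf n^{(t)}\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_M),$$
where $\boldsymbol\Phi\in\mathbb R^{M\times N}$ has unit columns and $M<N$. The common taps form the set $\Gamma_0=\bigcap_t\operatorname{supp}\mathbf h^{(t)}$. The RIP constant $\delta_s$ is the maximum of $\|\boldsymbol\Phi_S^T\boldsymbol\Phi_S-\mathbf I\|_{2\to2}$ over $|S|\le s$. The residue of a support $S$ is $\mathbf r_S=\mathbf y-\boldsymbol\Phi_S\boldsymbol\Phi_S^\dagger\mathbf y$.

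SMP [1], run in exact arithmetic, has two stages.

1. *Detection.* Start from $S=\varnothing$ and add, $K$ times, the tap maximizing $\sum_t|\boldsymbol\phi_i^T\mathbf r_S^{(t)}|$.
2. *Tracking.* In each slot, start from the detected set. Add the tap $j$ maximizing $|\boldsymbol\phi_j^T\mathbf r_S|$, solve least squares on $\tilde S=S\cup\{j\}$, and delete the tap with the smallest coefficient in modulus. Accept and repeat if the residue norm has strictly decreased.

The tracking pseudocode in [1] omits the modulus when adding a tap. Our results hold for both readings.

Let $T$ be the number of accepted swaps in slot 1, whose superscript we drop, and put
$$\rho=\|\boldsymbol\Phi\mathbf h\|/\sigma,\qquad \mathcal H=\ln\binom NK .$$
Let $T^*(N,K,\rho,\delta)$ be the largest median of $T$ over all matrices with $\delta_{2K+1}\le\delta$ and all channels, sparse or not, with SNR $\rho$.

## III. The Proposed Self-Calibrating Construction

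In this section, we build a block of taps called the *core*. It contains a counter, which runs for a long time provided that the correlations of its taps agree to exponential precision. Noise destroys this agreement. The rest of the core makes the tracker restore it before the counter starts.

The parameters are an even $q\ge4$ and integers $\ell\ge1$, $d\ge2$, $\kappa\ge0$. We assume that $N$ is large and that the core has $N_0\le N/8$ taps. Put
$$D=10N,\quad \varepsilon=N^{-7},\quad B_W=(3q)^{\ell+3},\quad \nu_0=\varepsilon^2\min\Big\{1,\frac{2^{(d-1)\kappa}}{50B_W^2}\Big\}.\tag{1}$$

We specify a vector $\boldsymbol\beta$ of *biases*, a matrix $\mathbf C$ of *coarse couplings* and a matrix $\mathbf E$ of *fine couplings*. Both matrices are symmetric with zero diagonal, and all unlisted entries and biases are zero. The core has Gram matrix and channel
$$\mathbf G=\mathbf I-\varepsilon\mathbf C+\mathbf E,\qquad \mathbf h_{\rm core}=\mathbf G^{-1}(\mathbf 1+\varepsilon\boldsymbol\beta),\tag{2}$$
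and its measurement matrix is $\mathbf G^{1/2}$.

*1) Counter:* There are $\ell$ wheels. Wheel $k$ has taps $(k,j)$, where $j\in\{1,\dots,2q\}$ is read cyclically. One more tap $(\ell+1,1)$ completes the set $V$. Define

- $f(j)=j$ for $j\le q$, and $f(j)=q-j$ for $j>q$;
- $e(j)=1$ for $j\equiv1,2\pmod 4$, and $e(j)=-1$ otherwise;
- $\gamma_0=0$, $\gamma_k=(3q)^k$ for $k\ge1$, and $\Lambda=10q\gamma_\ell$.

Let $\mathbf W$ be the symmetric integer matrix on $V$ with
$$W_{(k+1,j'),(k,j)}=\gamma_k\,e(j')f(j),$$
$$W_{(k,j-1),(k,j)}=-\Lambda-\gamma_k|f(j)|-(-1)^jq\gamma_{k-1}.$$
Any other two distinct taps of one wheel have entry $-2\Lambda$, and the remaining entries vanish. The absolute row sums are at most $44q^2\gamma_\ell\le B_W$. The starting position $V_0$ consists of $(\ell+1,1)$ and all taps $(k,2q)$. Write $\ell'=|V_0|=\ell+1$. Counters in which each level repeatedly reverses the one below appear in [5], [6], [10]. This version occupies only one place in the support per $q$-ary digit.

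We also add a reference tap $o$. All taps of $V\cup\{o\}$ have bias $2D$.

*2) Calibration Units:* Each $v\in V$ owns $\kappa$ consecutive units of depth $d$. They are numbered $u=1,\dots,R$, where $R=\kappa|V|$. A last unit $u=R+1$ has depth zero and no owner.

A unit has two taps $g,g'$, and three taps $a_\omega,c_\omega,p_\omega$ for every string $\omega$ of signs whose length is at most the depth. Strings of full length are *leaves*. Put $w_+=v$ (the owner), $w_-=o$, and $\theta=\theta_\omega=4(d+1)u+4|\omega|$. The size assumption gives $\theta+3\le N$. The coarse couplings are as follows, with $s=\pm$.

| Strings | Pair | Entry of $\mathbf C$ |
|---|---|---|
| $\omega=\varnothing$ | $g,\ g'$ | $3D+\theta-3$ |
| $\omega=\varnothing$ | $g',\ a_\varnothing$ | $3D+\theta-2$ |
| all | $a_\omega,\ c_\omega$ | $3D+\theta-1$ |
| non-leaf | $c_\omega,\ p_\omega$ | $3D+\theta$ |
| non-leaf | $p_\omega,\ w_s$ | $D+\theta+1$ |
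| non-leaf | $p_\omega,\ a_{\omega s}$ | $2D$ |
| non-leaf | $w_s,\ a_{\omega s}$ | $D+\theta+2$ |
| leaf | $c_\omega,\ p_\omega$ | $10D$ |
| leaf | $a_\omega,\ p_\omega$ | $-6D$ |
| leaf, $u\le R$ | $p_\omega$, and $a_\varnothing$ of unit $u+1$ | $D$ |

For $u\ge2$, the tap $a_\varnothing$ has bias $-D$.

*3) Loading:* Add $\ell'$ placeholder taps of bias $4D$ and a tap $z$ of bias $-2D\ell'$. Let $c^*,p^*$ be the taps $c_\varnothing,p_\varnothing$ of the last unit, and increase their coupling by $6D\ell'$. Couple $p^*$ to each placeholder by $-6D$, to $o$ by $-2D$, and to $z$ by $2D\ell'$. Couple $z$ to each placeholder by $2D$, and to each tap of $V_0$ by $1$.

The initial support $S_0$ consists of the placeholders and all pairs $g,g'$. Its size is $K_0=\ell'+2(R+1)$.

*4) Fine Couplings:* Set $\mathbf E_V=-\varepsilon^2\mathbf W/B_W^2$. In the $k$-th unit of $v$, put
$$A_k=2\nu_0\,2^{-(d-1)(k-1)},\qquad \mu_\omega=A_k\sum_{i=1}^{|\omega|}\omega_i2^{-i}.$$
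For a non-leaf, set $E_{v,p_\omega}=\mu_\omega$. For a leaf, set $E_{v,c_\omega}=(\mu_\omega+\mu'_\omega)/2$ and $E_{v,p_\omega}=(\mu_\omega-\mu'_\omega)/2$, where $\mu'_\omega\in[0,2A_k]$ solves
$$\frac{\mu_\omega^2}{2(1-10D\varepsilon)}+\frac{\mu_\omega'^2}{2(1+10D\varepsilon)}=A_k^2.\tag{3}$$
The number $\mu_\omega$ will be the estimate of the noise. The number $\mu'_\omega$ makes the effective length of column $v$ independent of that estimate.

## IV. Performance Analysis

We prove the following two statements, starting with the upper bound.

**Theorem 1.** *Let $\delta_{2K+1}\le\delta<1$, let $\mathbf h$ be arbitrary, and let $0<\alpha<1/2$. With probability at least $1-2\alpha$, every sequence of single swaps of $K$-sets along which $\|\mathbf r_S\|$ strictly decreases has length at most*
$$\frac{128\,(\rho^2+M)N^6}{(1-\delta)\alpha^3}\;e^{7\sqrt{\mathcal H}}.\tag{4}$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for each $\delta\in(0,1)$, the following hold for $K\ge K_\delta$, $N\ge C_\delta K$ and $\rho\ge N^{50}$. Each instance has two slots, $M\le N/2$, $\delta_{2K+1}\le\delta$, mutual coherence $o(1)$ as $K\to\infty$, and SNR $\rho$ in slot 1.*

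*(a) There is an instance with $|\Gamma_0|=K$, and with at most a fraction $1/N$ of each channel's energy outside $\Gamma_0$, on which, with probability at least $1-1/N$, detection returns exactly $\Gamma_0$ and*
$$\ln T\ge c\min\{\mathcal H,\sqrt{\mathcal H}+\ln\rho\}.$$

*(b) If $\delta\ge0.8$, there is an instance with at most $K$ nonzero taps per slot and $|\Gamma_0|\ge0.9K$ on which, with the same probability, $\ln T\ge c\min\{K,\sqrt K+\ln\rho\}$.*

### A. Upper Bound for Arbitrary Swaps

Consider a swap from $S$ to $S'=\tilde S\setminus\{i\}$, where $\tilde S=S\cup\{j\}$. Let $\mathbf a$ and $\mathbf a'$ be unit vectors in the span of $\boldsymbol\Phi_{\tilde S}$, orthogonal to $\boldsymbol\Phi_S$ and $\boldsymbol\Phi_{S'}$ respectively. The *gain* of the swap is
$$\|\mathbf r_S\|^2-\|\mathbf r_{S'}\|^2=(\mathbf a^T\mathbf y)^2-(\mathbf a'^T\mathbf y)^2.\tag{5}$$

Put $m=\min\{\lceil\sqrt{\mathcal H}\rceil,K\}$. We cut the sequence into consecutive windows. A swap is *fresh* if one of its two taps has not yet moved in the current window. A window ends at its $m$-th fresh swap, and the last window may be incomplete. At most $2m$ taps move in a window and no support repeats, so a window has fewer than $4^m$ swaps. Its supports together contain at most $K+m\le2K$ taps.

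The *signature* of a complete window is its first support together with the triples $(S,i,j)$ of its fresh swaps. The pairs $(i,j)$ list all taps that move, and each $S$ differs from the first support only on those taps. Hence there are at most
$$e^{\mathcal H}N^{2m}4^{m^2}\tag{6}$$
possible signatures.

Fix a signature and one of its swaps. We claim that some unit vector $\mathbf u$ is orthogonal to the vectors $\mathbf a,\mathbf a'$ of all earlier swaps of the signature, while for the present swap
$$|(\mathbf a^T\mathbf u)^2-(\mathbf a'^T\mathbf u)^2|\ge1-\delta.\tag{7}$$

If $i$ has not moved, it belongs to all earlier supports of the window. Take $\mathbf u=\boldsymbol\phi_i$. Then $\mathbf a^T\mathbf u=0$, and $(\mathbf a'^T\mathbf u)^2$ is the squared distance from $\boldsymbol\phi_i$ to the span of $\boldsymbol\Phi_{S'}$. This is at least $1-\delta$.

If $j$ has not moved, it belongs to no earlier support of the window. Let $U$ be the union of $S$ and the earlier sets $\tilde S$ of the signature. Let $\mathbf u$ be the normalized component of $\boldsymbol\phi_j$ orthogonal to $\boldsymbol\Phi_U$, so that $(\boldsymbol\phi_j^T\mathbf u)^2\ge1-\delta$. Put $\mathbf P=(\boldsymbol\Phi_{\tilde S}^T\boldsymbol\Phi_{\tilde S})^{-1}$. Up to sign, $\mathbf a$ and $\mathbf a'$ are columns $j$ and $i$ of $\boldsymbol\Phi_{\tilde S}\mathbf P$, divided by $\sqrt{P_{jj}}$ and $\sqrt{P_{ii}}$. Therefore
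$$(\mathbf a^T\mathbf u)^2-(\mathbf a'^T\mathbf u)^2=(\boldsymbol\phi_j^T\mathbf u)^2\Big(P_{jj}-\frac{P_{ij}^2}{P_{ii}}\Big).$$
The last factor is the $(j,j)$ entry of $(\boldsymbol\Phi_{S'}^T\boldsymbol\Phi_{S'})^{-1}$, which is at least 1. This proves (7).

Condition on the component of $\mathbf y$ orthogonal to $\mathbf u$. This fixes the earlier gains. By (7), the present gain is a quadratic in the Gaussian variable $\mathbf u^T\mathbf y$ whose leading coefficient has modulus at least $1-\delta$. It lies in $[0,\eta]$ on a set of length at most $2\sqrt{\eta/(1-\delta)}$, hence with probability at most
$$\zeta=\sqrt{\eta/((1-\delta)\sigma^2)}.$$
By induction, all $m$ gains lie in $[0,\eta]$ with probability at most $\zeta^m$.

Choose $\eta$ so that $\zeta=\alpha e^{-\mathcal H/m}N^{-2}4^{-m}$. By (6), with probability at least $1-\alpha$, every complete window of every decreasing sequence gains more than $\eta$. By Markov's inequality, $\|\mathbf y\|^2\le\sigma^2(\rho^2+M)/\alpha$ with probability at least $1-\alpha$. On both events the length is at most
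$$4^m\Big(1+\frac{\|\mathbf y\|^2}{\eta}\Big)\le\frac{2(\rho^2+M)N^4}{(1-\delta)\alpha^3}\,64^me^{2\mathcal H/m}.$$
Since $64^m\le64e^{5\sqrt{\mathcal H}}$ and $e^{2\mathcal H/m}\le\max\{e^{2\sqrt{\mathcal H}},N^2\}$, Theorem 1 follows. ∎

### B. Scores and the Counter

The tracker depends only on the Gram matrix and on $\mathbf b=\boldsymbol\Phi^T\mathbf y$. Near the identity matrix, it obeys a simple rule.

**Lemma 1 (score rule).** *Let $\mathbf G=\mathbf I-\varepsilon\mathbf J$ and $\mathbf b=\mathbf 1+\varepsilon\boldsymbol\beta+\boldsymbol\nu$, where $\mathbf J$ is symmetric with zero diagonal. Suppose that $B\ge1$ bounds $\|\boldsymbol\beta\|_\infty$ and the absolute row sums of $\mathbf J$, that $\varepsilon\le1/(100B^2)$, and that $\|\boldsymbol\nu\|_\infty\le\varepsilon/20$. Call $\beta_i+\sum_{j\in S}J_{ij}$ the score of tap $i$ at $S$. Call its least-squares coefficient (if $i\in S$) or its residue correlation (if $i\notin S$) its reading. Then:*

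1. *All readings lie within $3\varepsilon B$ of 1.*
2. *Two readings are ordered as the scores whenever the scores differ by at least $1/2$.*
3. *A swap has positive gain if, at $\tilde S$, the entering score exceeds the leaving score by at least $1/2$.*

*Proof.* Let $\mathbf x=\mathbf G_S^{-1}\mathbf b_S$. In both cases the reading of $i$ is $b_i+\varepsilon\sum_{j\in S}J_{ij}x_j$. Taking $i\in S$ gives
$$\|\mathbf x-\mathbf 1\|_\infty\le\frac{2\varepsilon B+\varepsilon/20}{1-\varepsilon B}\le3\varepsilon B,$$
and the same bound follows for $i\notin S$. Each reading thus differs from $1+\varepsilon\cdot\text{score}$ by at most $\varepsilon/20+3\varepsilon^2B^2<\varepsilon/10$. This proves the first two claims.

For the third, let $\mathbf x$ be the coefficients on $\tilde S$. The gain is $x_j^2\chi_j-x_i^2\chi_i$, where $\chi_k$ is the squared distance of column $k$ from the span of the other columns of $\tilde S$. The Schur complement formula gives $1-2\varepsilon^2B^2\le\chi_k\le1$. Since $x_j-x_i\ge0.3\varepsilon$, the gain is at least $0.5\varepsilon-3\varepsilon^2B^2>0$. ∎

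**Lemma 2 (counter).** *Under the hypotheses of Lemma 1 with $\mathbf J=\mathbf W$ and $\boldsymbol\beta=\mathbf 0$, the tracker started at $V_0$ makes at least $(q/2)^\ell$ swaps.*

*Proof.* Consider a support with one tap $(k,j_k)$ for each $k\le\ell+1$, where $j_{\ell+1}=1$. Define the progress of wheel $k$ as $\pi_k=e(j_{k+1})f(j_k)$. We maintain two invariants:

- (i) $\pi_k\in\{-q,1,2,\dots,q\}$;
- (ii) $\pi_{k-1}=q$ whenever $k\ge2$ and $j_k$ is even.

Initially $\pi_\ell=-q$ and all other $\pi_k$ equal $q$, so both hold.

Since $e(j)=(-1)^je(j-1)$, the next tap $j=j_k+1$ of wheel $k$ has score
$$-\Lambda+\gamma_k\big(e(j_{k+1})f(j)-|f(j)|\big)+(-1)^j\gamma_{k-1}(\pi_{k-1}-q),$$
where the last term is absent for $k=1$. By (i), the middle term is zero if $\pi_k\ne q$ and negative otherwise. By (ii), the last term is zero if $\pi_{k-1}=q$ and negative otherwise. The score is therefore at most $-\Lambda$. Equality holds exactly when $\pi_k\ne q$ and either $k=1$ or $\pi_{k-1}=q$. We then call the wheel *enabled*.

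By (i), $e(j_{k+1})f(j_k-1)\le|f(j_k)|-1$. The previous tap $j_k-1$ thus has score at most
$$-\Lambda-\gamma_k+2q\gamma_{k-1}<-\Lambda.\tag{8}$$
Every other outside tap has score at most $-2\Lambda+2q\gamma_\ell<-\Lambda$.

If some $\pi_k\ne q$, the lowest such wheel is enabled. Scores are integers, so the next tap of an enabled wheel $k$ enters. Advancing this wheel moves $\pi_k$ one step along $-q,1,2,\dots,q$. It changes $\pi_{k-1}$ from $q$ to $-q$ if the new $j_k$ is odd, and leaves it unchanged otherwise. Moreover $j_{k+1}$ is odd, because $\pi_k\neq q$ before the move. Both invariants therefore hold in the advanced position.

In the enlarged set, the old tap of wheel $k$ has score below $-\Lambda$, by (8) applied to the advanced position. The new tap has score $-\Lambda$, and all others have score at least $-3q\gamma_\ell$. So the old tap leaves, and the swap is accepted.

The process continues until all $\pi_k=q$. Wheel $\ell$ moves $q$ times, and every second move of wheel $k+1$ causes $q$ moves of wheel $k$. Wheel 1 therefore moves $q(q/2)^{\ell-1}$ times. ∎

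### C. Noise Cancellation

**Lemma 3.** *For every noise vector with $\|\mathbf n\|\le\nu_0$, the tracker on the core, started at $S_0$, makes at least $(q/2)^\ell$ swaps.*

*Proof.* By (2), $\mathbf b=\mathbf 1+\varepsilon\boldsymbol\beta+\boldsymbol\nu$ with $\|\boldsymbol\nu\|_\infty\le\nu_0$. The biases and the absolute row sums of $\mathbf C$ are at most $18DN$. Those of $\mathbf E/\varepsilon$ are at most $4\varepsilon N$. Thus $\mathbf G$ is positive definite, and Lemma 1 applies with $\mathbf J=\mathbf C-\mathbf E/\varepsilon$ and $B=N^3$. The fine couplings change scores by less than $1/4$. Every strict inequality between the integer scores computed from $\mathbf C$ alone is therefore decisive, and we use these scores below.

*Step 1: The units run in order.* While unit $u$ runs, the support consists of

- a *locked pair* $c_\omega,p_\omega$, with $\omega$ a leaf, from each earlier unit;
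- the pair $g,g'$ of each later unit;
- the placeholders;
- one moving pair, initially $g,g'$ of unit $u$.

The moving pair evolves as follows, where $\theta=\theta_\omega$ and $\omega=\varnothing$ in the first two rows.

| Moving pair | Enters | Score | Leaves | Score |
|---|---|---|---|---|
| $g,g'$ | $a_\varnothing$ | $3D+\theta-2$ | $g$ | $3D+\theta-3$ |
| $g',a_\varnothing$ | $c_\varnothing$ | $3D+\theta-1$ | $g'$ | $3D+\theta-2$ |
| $a_\omega,c_\omega$ (non-leaf) | $p_\omega$ | $3D+\theta$ | $a_\omega$ | $3D+\theta-1$ |
| $c_\omega,p_\omega$ | $w_+$ or $w_-$ | $3D+\theta+1$ | $c_\omega$ | $3D+\theta$ |
| $p_\omega,w_s$ | $a_{\omega s}$ | $3D+\theta+2$ | $p_\omega$ | $3D+\theta+1$ |
| $w_s,a_{\omega s}$ | $c_{\omega s}$ | $3D+\theta+3$ | $w_s$ | $3D+\theta+2$ |
| $a_\omega,c_\omega$ (leaf) | $p_\omega$ | $4D$ | $a_\omega$ | $-3D+\theta-1$ |

We first check the entering tap. The tap that has just left keeps its leaving score, which is below the next entering score. In the fifth row, the loser $w_{-s}$ has score $3D+\theta+1$. Every other unlisted outside tap has score at most $2D+N$. The largest of these are $2D$, for counter taps, for $o$, and across a coupling $p_\omega,a_{\omega s}$, and $2D+\theta_\varnothing-2$ for the tap $a_\varnothing$ of a later unit.

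We next check the leaving tap. In the enlarged set, the remaining tap of the moving pair has score at least $4D$, and locked taps have score at least $10D$. Later pairs $g,g'$ have score at least $3D+4(d+1)(u+1)-3$, which exceeds every leaving score of unit $u$. Placeholders have score $4D$, or $-2D$ when $p^*$ enters. In each row, the listed tap therefore leaves and the swap is accepted. The last row locks the unit and cancels the bias of the next $a_\varnothing$.

*Step 2: Each unit performs a binary search.* The only tie is in the fourth row, and the true correlations decide it. At that moment no locked pair is coupled to the rest of the support. Its coefficients are therefore $\mathbf G_P^{-1}\mathbf b_P$, where $P$ denotes the pair. Define the offset
$$\Delta_v=b_v-b_o-\sum_P\mathbf G_{vP}\mathbf G_P^{-1}\mathbf b_P,$$
summed over the units of $v$ locked so far. Initially $|\Delta_v|\le2\nu_0=A_1$.

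Suppose that $|\Delta_v|\le A_k$ when the $k$-th unit of $v$ starts, and put $\xi=3\varepsilon B=3N^{-4}$. The coarse couplings of $p_\omega$ to $v$ and to $o$ are equal. So the correlation of $v$ minus that of $o$ is exactly $\Delta_v-\mu_\omega x_{p_\omega}$, where $|x_{p_\omega}-1|\le\xi$. The winner $w_s$ thus satisfies $s(\Delta_v-\mu_\omega)\ge-\xi A_k$. Since $\mu_{\omega s}=\mu_\omega+sA_k2^{-|\omega|-1}$, induction on $|\omega|$ gives
$$|\Delta_v-\mu_\omega|\le A_k(2^{-|\omega|}+\xi).$$
At the leaf, the new locked pair subtracts $\mu_\omega$ from the offset, with error at most $2\xi A_k$. As $2^d\le N$, the new offset is at most $A_k(2^{-d}+3\xi)\le A_{k+1}$ in modulus. After all units, (1) gives
$$|\Delta_v|\le A_{\kappa+1}\le\frac{\varepsilon^2}{25B_W^2}\qquad(v\in V).\tag{9}$$

*Step 3: The counter is loaded.* Once $p^*$ is locked, $z$ has score $2D\ell'\ge4D$ and enters. The placeholders then have score 0, and one leaves.

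Now the taps of $V_0$ have score $2D+1$, and those of $V\setminus V_0$ have score $2D$. Every other outside tap has score at most $D+N$, since each unit tap is coupled to at most one tap of $V$. So the taps of $V_0$ enter one by one. The first $\ell'-1$ replace placeholders, because $z$ has score at least $2D$ while a placeholder remains. The last replaces $z$, whose score has fallen to $\ell'$. The support is now $F\cup V_0$, where $F$ is the union of the locked pairs.

*Step 4: The counter runs.* At any support $F\cup A$ with $A\subseteq V$, taps of $F$ have score at least $10D$, taps of $V$ have score $2D$, and all others have score at most $D+N$. Hence only taps of $V$ enter or leave. Their readings and gains are exactly those of the reduced problem
$$\tilde{\mathbf G}=\mathbf G_V-\mathbf G_{VF}\mathbf G_F^{-1}\mathbf G_{FV},\qquad\tilde{\mathbf b}=\mathbf b_V-\mathbf G_{VF}\mathbf G_F^{-1}\mathbf b_F.$$

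The matrix $\mathbf G_F$ is block diagonal, and within $V$ each pair is coupled only to its owner. For $u\le R$, the block has eigenvectors $(1,\pm1)$ with eigenvalues $1\mp10D\varepsilon$. By (3),
$$\tilde{\mathbf G}=(1-\vartheta)\mathbf I-\frac{\varepsilon^2}{B_W^2}\mathbf W,\qquad \tilde b_v=b_o+\Delta_v,$$
where $\vartheta=\sum_{k\le\kappa}A_k^2<1/2$ depends neither on $v$ nor on the noise.

Dividing $\tilde{\mathbf G}$ by $1-\vartheta$ and $\tilde{\mathbf b}$ by $b_o\ge0.97$ does not change the run. By (9), the result satisfies Lemma 1 with $\mathbf J=\mathbf W$, $\boldsymbol\beta=\mathbf 0$, $B=B_W$, and $\varepsilon^2/((1-\vartheta)B_W^2)$ in place of $\varepsilon$. Lemma 2 completes the proof. ∎

### D. Lower Bound for the Complete Algorithm

We now prove Theorem 2. Recall that $\mathcal H=\Theta(K\ln(N/K))$. For a small absolute constant $c_0$, consider two choices of parameters.

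*Choice I (no calibration).* Take
$$\kappa=0,\quad d=2,\quad q=2\Big\lfloor\frac N{2K}\Big\rfloor,\quad\ell=\Big\lfloor\min\Big\{c_0K,\frac{\ln\rho}{4\ln3q}\Big\}\Big\rfloor .$$
Then $\nu_0\ge N^{-21}\rho^{-1/2}$ and $\ell\ln(q/2)=\Omega(\min\{\mathcal H,\ln\rho\})$.

*Choice II (for $N\le2^K$).* Take
$$q=4,\quad d=\Big\lfloor\log_2\frac NK\Big\rfloor,\quad\ell=\lfloor c_0\sqrt{Kd}\rfloor,\quad\kappa=\Big\lceil\frac{\log_2(50B_W^2)}{d-1}\Big\rceil .$$
Then $R=O(\ell+\ell^2/d)=O(c_0K)$, $\nu_0=N^{-14}$ and $\ell=\Omega(\sqrt{\mathcal H})$.

In both cases $K_0\le K/100$ and $N_0\le N/8$ for small $c_0$ and large $K$, and $\nu_0\ge N^3/\rho$. If $N>2^K$, then $\sqrt{\mathcal H}\le\ln\rho$ and Choice I suffices. The better choice therefore gives the exponent in (a). For (b), use $q=4$ and $d=2$ in both choices, for every $N$. Then $N_0\le K/100$, and the exponent is the one in (b).

*The matrix and slot 1.* Let $\boldsymbol\Phi$ be block diagonal with the following blocks.

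1. The core, with channel (2).
2. For (b) only, $K_1$ *hidden* taps and two groups of $K_1$ *decoys*, where $K_1\in[K/100,K/25]$ is a power of 4. The hidden columns are orthonormal, and so are the $2K_1$ decoy columns. The cross Gram matrix between the hidden taps and each group is $0.55\mathbf U$, where $\mathbf U$ is a Kronecker power of $\frac12\mathbf 1\mathbf 1^T-\mathbf I_4$. Thus $\mathbf U$ is symmetric and orthogonal, $\mathbf U\mathbf 1=\mathbf 1$, and its entries are $\pm K_1^{-1/2}$. The Gram eigenvalues lie within $0.55\sqrt2<0.8$ of 1. Hidden taps have channel gain 2, and decoys have channel gain 0.
3. Orthonormal *strong* taps of channel gain $N$. Their number is chosen so that they, the decoys and $S_0$ form a set $\Gamma$ of size $K$.
4. The remaining columns, with channel gain 0, forming a normalized sign matrix with $\lfloor N/4\rfloor$ rows. For $N\ge C_\delta K$, a random choice has $\delta_{2K+1}\le\delta$ with high probability [11]. By Hoeffding's inequality it also has coherence $O(\sqrt{\ln N/N})$. Fix such a choice.

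The core has isometry constant at most $N^{-4}$. The claims on $M$, the RIP and the coherence follow.

Since $\|\boldsymbol\Phi\mathbf h\|\le N^2$, the noise level with SNR $\rho$ satisfies $\sigma\le\nu_0/N$. By Markov's inequality, both noise vectors have norm at most $\nu_0$ with probability at least $1-1/N$. Assume this event.

*Slot 2 and detection.* Slot 2 is supported on $\Gamma$. Put $Z=N^3$. The $i$-th decoys of the two groups have channel gains $(i+1)Z$ and $-(i+1)Z$, and the other taps of $\Gamma$ have channel gain $Z$. Slot 1 and the noise change each detection statistic by at most $N^2+2<0.1Z$. It therefore suffices to examine the noiseless correlations of slot 2.

The decoys are selected first, pair by pair, in decreasing order of magnitude. Indeed, at most one pair is half selected at any time, so a hidden tap has correlation at most $0.55$ times the largest remaining decoy gain. After the decoys, the hidden taps have correlation 0. Throughout, an unselected core tap has correlation within $N^{-4}Z$ of $Z$ if it lies in $S_0$, and within $N^{-4}Z$ of 0 otherwise. Each required comparison has margin at least $0.9Z$. Hence detection returns $\Gamma$.

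*Tracking in slot 1.* Up to errors of $\nu_0$, strong taps have coefficient $N$ and decoys have coefficient $1.1$. Hidden taps have correlation $2-2\cdot0.55\cdot1.1=0.79$, and the taps of the last block have correlation 0. All core readings lie in $[0.97,1.03]$. So only core taps enter or leave, and Lemma 3 gives $T\ge(q/2)^\ell$.

In (a), all entries of $\mathbf h_{\rm core}$ lie in $[0.97,1.03]$. Thus $\Gamma_0=\Gamma$, and the energy claim holds. In (b), slot 1 has $K-K_0-K_1+N_0\le K$ nonzero taps, and there are at least $0.9K$ strong taps, all common. This proves Theorem 2. ∎

Combining Theorem 1, Theorem 2(a) and the trivial bound $T<e^{\mathcal H}$, we obtain, in the range of Theorem 2,
$$\boxed{\ \ln T^*(N,K,\rho,\delta)=\Theta\big(\min\{\mathcal H,\ \sqrt{\mathcal H}+\ln\rho\}\big).\ }\tag{10}$$
Thus no fixed RIP constant, however small, improves the order of the exponent.

## V. Discussion of the Results

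The results are analytical, and no simulations were run. The main regimes of (10) are as follows.

| Regime | Worst-case iterations |
|---|---|
| $N=\Theta(K)$, polynomial SNR | $\exp\Theta(\sqrt K)$ |
| $N=K^a$ with fixed $a>1$, polynomial SNR | $\exp\Theta(\sqrt{K\ln K})$ |
| $\sqrt{\mathcal H}\le\ln\rho\le\mathcal H$ | $\rho^{\Theta(1)}$ |
| $\ln\rho\ge\mathcal H$ | $\binom NK^{\Theta(1)}$ |

The square root has the same origin in both proofs. A support stores about $\mathcal H$ bits. A counter on $\ell$ taps needs about $\ell$ bits of the noise on each tap, so $\ell^2$ can reach the order of $\mathcal H$ and no more.

The lower bound has three limitations.

- It uses designed matrices, so it does not predict the behavior of random pilots.
- It is proved for real signals and a large polynomial SNR, whose exponent we have not optimized.
- With a small RIP constant, it uses a diffuse component that is weak relative to the channel but strong relative to the noise. For exactly sparse channels, Theorem 2(b) matches Theorem 1 when $N=O(K)$ and $\delta\ge0.8$. We have not determined the order for exactly sparse channels with small $\delta$, or with $N\gg K$.

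## VI. Conclusions

In this paper, we determined the order of the logarithm of the worst-case stopping time of SMP in Gaussian noise. At polynomial SNR, noise reduces it from $\ln\binom NK$ to its square root, for every residue-decreasing swap method. SMP attains this order because its own comparisons can be made to cancel the noise. A polynomial worst-case guarantee therefore requires a different stopping test. For example, accepting only swaps that gain at least $\sigma^2$ limits the loop to $\|\mathbf y\|^2/\sigma^2$ swaps.
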